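\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\Bin}{Bin}

\begin{document}
\title{A $1/e$ Threshold in the Diversity/Parallelism Trade-off under Additive Scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A job that runs on $n$ workers can be protected from stragglers by an $[n,k]$ MDS code. A lower code rate tolerates more stragglers but lengthens every task. We study this trade-off under additive scaling, where the time of a task is a sum of i.i.d.\ unit service times. Peng, Soljanin, and Whiting proved that splitting outperforms replication for large $n$ if the service time has a fourth moment, and conjectured that replication is never optimal. We show that the expected job completion time strictly decreases with the code rate up to rate $1/e-\sqrt{\ln(n\kappa)/(8n)}$, for every job size and every distribution whose ratio $\kappa$ of mean to minimum is finite. The constant $1/e$ is best possible. For a job of $n$ units and any positive service time with a finite moment of some positive order, the optimal rate for large $n$ is $1$, $1/2$, or $1/3$ (up to rounding), and all three occur. Finally, we disprove the conjecture for every $n\ge2$, and show that for even $n$ the threshold on $\kappa$ at which it first fails is asymptotically $e(2^n/n)^{n-2}$.
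\end{abstract}

\section{Introduction}
A computing job that is spread over many workers is only as fast as the last worker it has to wait for, and in large clusters some workers are always slow \cite{dean}. Erasure coding removes the need to wait for all of them \cite{lee,aktas}. With an $[n,k]$ MDS code, each of $n$ workers does a $1/k$ fraction of the work, and any $k$ responses complete the job. The choice $k=n$ is \emph{splitting}, which has the most parallelism. The choice $k=1$ is \emph{replication}, which has the most diversity. The designer has to pick a point between the two, often without knowing the service time distribution.

Peng, Soljanin, and Whiting \cite{psw} studied this choice for three distributions and three models of how service time grows with task size. They obtained the least explicit answers for \emph{additive scaling}, where the completion time is an order statistic of sums. Their general theorem for this model compares the two extreme strategies: if the service time has a fourth moment, then splitting outperforms replication for large $n$ \cite[Thm.~7, Cor.~1]{psw}. They also proved that rate $1/2$ outperforms splitting for exponential service times. The optimal rates they report for additive scaling with $n=12$ are $1$, $1/2$, and $1/3$. They conjectured that coding or splitting always outperforms replication \cite[Conj.~2 and 3]{psw}, and asked what happens for larger jobs.

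The closest later work we know is by Saha, Soljanin, and Whiting \cite{saha}. They optimize the batch size together with the rate under additive scaling, for shifted exponential and Bi-Modal service times. Other results concern different models. Lee et al.\ \cite{lee} find the asymptotically optimal rate when a shifted exponential time is multiplied by the task size. Optimal levels of replication are studied in \cite{joshi,behrouzi}, and MDS coding is compared with replication in a queueing system in \cite{duffy}. To our knowledge, no earlier work identifies the code rates that can be optimal under additive scaling for a general distribution.

We show that additive scaling by itself limits the amount of useful redundancy, and that the limit is at rate $1/e$. Our starting point is an inequality for convolutions that Esary, Marshall, and Proschan \cite{emp} proved in their study of cumulative damage.

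Sec.~\ref{sec:model} describes the model, and Sec.~\ref{sec:summary} summarizes the results. Sec.~\ref{sec:finite} compares code rates for finite $n$, Sec.~\ref{sec:large} finds the optimal rates for large $n$, and Sec.~\ref{sec:rep} treats replication. Sec.~\ref{sec:concl} concludes.

\section{System Model}\label{sec:model}
\subsection{Jobs, Tasks, and Coding}
We use the model of \cite{psw} with a general job size. A job consists of $m$ computing units (CUs) and is run on $n\ge2$ workers. For a divisor $k\le n$ of $m$, the job is cut into $k$ tasks of $s=m/k$ CUs, which are encoded into $n$ tasks of the same size. The code rate is $r=k/n$. The case $m=n$ is the one analyzed in \cite{psw}, and the case $m=bn$ with an integer $b\ge2$ is posed there as a future direction.

\subsection{Service Times}
The CU service times are independent copies of a random variable $X\ge0$, both within and across workers. A task of $s$ CUs takes time $S_s=X_1+\dots+X_s$, and we write $F_s(t)=\Pr\{S_s\le t\}$. Let $\mu=\E[X]$, and let $\Delta$ be the essential infimum of $X$. We measure the severity of straggling by
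\[
\kappa=\mu/\Delta .
\]
Any statement that involves $\kappa$ assumes $\Delta>0$ and $\mu<\infty$. The three distributions of \cite{psw} serve as examples.\\
\textbf{Shifted exponential:} $X-\Delta$ is exponential with mean $W>0$.\\
\textbf{Pareto:} $\Pr\{X>x\}=(\lambda/x)^\alpha$ for $x\ge\lambda$. Here $\kappa=\alpha/(\alpha-1)$ if $\alpha>1$.\\
\textbf{Bi-Modal:} $X=B>1$ with probability $\epsilon\in(0,1)$, and $X=1$ with probability $p=1-\epsilon$. Here $\kappa=1+\epsilon(B-1)\le B$.

\subsection{Job Completion Time}
The job completion time $Y_{k:n}$ is the $k$-th smallest of $n$ independent copies of $S_s$. Therefore
\begin{equation}\label{eq:tail}
\Pr\{Y_{k:n}>t\}=\Psi_k(F_s(t)),\quad\text{where}\quad \Psi_k(x)=\Pr\{\Bin(n,x)<k\}.
\end{equation}
A Bi-Modal job ends at time $s$ if at least $k$ workers have no slow CU, and at a time in $[B,sB]$ otherwise. For this distribution we thus have
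\begin{equation}\label{eq:bimodal}
B\,\Psi_k(p^s)\le \E[Y_{k:n}]\le s+sB\,\Psi_k(p^s).
\end{equation}
We also use the following notation. The binomial facts we need are collected in the Appendix.
\begin{center}
\begin{tabular}{rl}
$\pi_k(x)$ -- & the binomial probability $\binom nk x^k(1-x)^{n-k}$\\
$D(r\|x)$ -- & the divergence $r\ln\frac rx+(1-r)\ln\frac{1-r}{1-x}$\\
$h(x)$ -- & the concave function $x\ln\frac1x$, which is maximal at $x=1/e$
\end{tabular}
\end{center}

\section{Problem Statement and Summary of Results}\label{sec:summary}
One strategy \emph{outperforms} another if its expected job completion time is strictly smaller. We ask which code rates are outperformed by others when little is known about $X$.

The answer is governed by $h$. Theorem~\ref{thm:main} shows that a rate $r'$ outperforms a lower rate $r$ whenever $h(r')>h(r)$, unless $\kappa$ is exponentially large in $n$. Theorem~\ref{thm:converse} shows that the exponent is exact and that the conclusion fails when $h(r')<h(r)$. Table~\ref{tab} compares these and the remaining results with \cite{psw}.

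\begin{table}[h]
\centering
\caption{Results under additive scaling (job size $m=n$ unless stated otherwise)}\label{tab}
\begin{tabular}{@{}p{0.19\textwidth}p{0.24\textwidth}p{0.51\textwidth}@{}}
\toprule
Question & Result in \cite{psw} & This paper\\
\midrule
Ordering of rates for a general $X$ & rate $1$ outperforms rate $1/n$ for large $n$ if $\E[X^4]<\infty$ & for all $m$ and $n$, $\E[Y_{k:n}]$ decreases up to rate $1/e-\sqrt{\ln(n\kappa)/(8n)}$ (Corollary~\ref{cor:e}); the result of \cite{psw} needs only a finite mean (Theorem~\ref{thm:split})\\[1mm]
Optimal rate & $1$, $1/2$, or $1/3$ in experiments with $n=12$ & one of these if $3\mid n$ and $\kappa\le1+\frac49e^{0.28n}$ (Corollary~\ref{cor:third}), and for large $n$ if $X>0$ has some finite moment (Theorem~\ref{thm:large})\\[1mm]
Job size $bn$ & open & for such $X$ and large $n$, the exact range of task sizes that can be optimal; it ends at $\lfloor eb\rfloor$ or $\lceil eb\rceil$ (Theorem~\ref{thm:large})\\[1mm]
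Can replication be optimal? & conjectured impossible & yes, for every $n\ge2$; for even $n$ the threshold on $\kappa$ is asymptotically $e(2^n/n)^{n-2}$ (Theorem~\ref{thm:rep})\\
\bottomrule
\end{tabular}
\end{table}

The inequality of \cite{emp} reduces the comparison of two codes, for all distributions at once, to the study of one function on $[0,1]$. We bound this function by a likelihood ratio argument. Bi-Modal service times then show that the bounds are tight.

\section{Comparing Code Rates for a Finite Number of Workers}\label{sec:finite}
In this section $k<k'<n$ are divisors of $m$. The corresponding task sizes are $s>s'$, the rates are $r<r'$, and
\[
a=k'/k=r'/r=s/s'.
\]

\subsection{Reduction to One Variable}
The first assertion of the next lemma is due to Esary, Marshall, and Proschan \cite{emp}. We include the short induction because we also need the version with left limits.

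\begin{lemma}\label{lem:emp}
For every $t$, the sequence $F_s(t)^{1/s}$ is nonincreasing in $s$. If $X>0$ almost surely, then $F_{s+1}(t)^{1/(s+1)}\le F_s(t-)^{1/s}$.
\end{lemma}
\begin{proof}
Let $X>0$. If $X_1+X_2\le t$, then both terms are less than $t$, which is the case $s=1$. Let $s\ge2$, and assume that $F_s(u)^{(s-1)/s}\le F_{s-1}(u-)$ for all $u$. Since $F_s(t-X)\le F_s(t-)$,
\[
F_{s+1}(t)=\E[F_s(t-X)]\le F_s(t-)^{1/s}\,\E\bigl[F_{s-1}((t-X)-)\bigr]=F_s(t-)^{1+1/s}.
\]
For $X\ge0$, the same induction without the left limits gives the first assertion.
\end{proof}

\begin{lemma}\label{lem:cross}
Let $\Phi(x)=\Psi_{k'}(x)-\Psi_k(x^a)$. Suppose that $x_0\in(0,1)$ and $\gamma\ge0$ satisfy
\[
\pi_{k'}(x_0)\le\pi_k(x_0^a)\qquad\text{and}\qquad \Phi(x)\le\gamma(1-x)\ \text{ for } x_0\le x\le1 .
\]
Then for every $X\ge0$ and every $t$,
\begin{equation}\label{eq:dom}
\Pr\{Y_{k':n}>t\}\le\Pr\{Y_{k:n}>t\}+\gamma\Pr\{S_{s'}>t\}.
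\end{equation}
Moreover, $\E[Y_{k':n}]<\E[Y_{k:n}]$ whenever $\gamma(\kappa-1)<a-1$.
\end{lemma}
\begin{proof}
We first extend the bound on $\Phi$ to $[0,1]$. By \eqref{eq:deriv}, $\Phi'(x)=\frac{k'}{x}\,\pi_k(x^a)\,(1-R(x))$, where
\[
R(x)=\frac{\pi_{k'}(x)}{\pi_k(x^a)}=\frac{\binom n{k'}(1-x)^{n-k'}}{\binom nk(1-x^a)^{n-k}} .
\]
With $z=1/x$,
\[
(1-x)\frac{R'(x)}{R(x)}=(n-k)\,a\,\frac{z-1}{z^a-1}-(n-k').
\]
The right side increases with $x$, because $z^a$ is convex. Hence $R$ first decreases and then increases (either phase may be empty), and $\{x:R(x)\le1\}$ is an interval. This interval contains $x_0$. Thus $\Phi$ also first decreases and then increases on $[0,x_0]$. Since $\Phi(0)=0$, for $x\le x_0$ we get
\[
\Phi(x)\le\max\{0,\Phi(x_0)\}\le\gamma(1-x_0)\le\gamma(1-x).
\]

Lemma~\ref{lem:emp} gives $F_s(t)\le F_{s'}(t)^a$, and $\Psi_k$ is decreasing. By \eqref{eq:tail},
\[
\Pr\{Y_{k':n}>t\}-\Pr\{Y_{k:n}>t\}\le\Phi(F_{s'}(t))\le\gamma\,(1-F_{s'}(t)),
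\]
which is \eqref{eq:dom}. Now apply \eqref{eq:dom} to the service time $X-\Delta$ and integrate over $t\ge0$. Restoring the shift adds $s'\Delta$ to one completion time and $s\Delta=as'\Delta$ to the other. Therefore
\[
\E[Y_{k':n}]-\E[Y_{k:n}]\le s'\Delta\,\bigl[\gamma(\kappa-1)-(a-1)\bigr].\qedhere
\]
\end{proof}

\subsection{The Comparison Theorem}
Let $0<r<r'<1$ satisfy $h(r)<h(r')$. This always holds when $r'\le1/e$, and it forces $r<1/e$. Let $x^*=x^*(r,r')$ be the largest $x\in(0,1)$ such that
\begin{equation}\label{eq:xstar}
D(r'\|x)\ge D(r\|x^a).
\end{equation}
To see that $x^*$ exists, note that $r^{1/a}=e^{-h(r)/r'}>e^{-h(r')/r'}=r'$, so \eqref{eq:xstar} holds strictly at $x=r^{1/a}$. It fails near $1$, where $D(r\|x^a)-D(r'\|x)=(r'-r)\ln\frac1{1-x}+O(1)$. Thus \eqref{eq:xstar} is an equality at $x^*$, and
\begin{equation}\label{eq:xlow}
x^*>r^{1/a}=e^{-h(r)/r'}>r'.
\end{equation}
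Define
\[
\cE=\cE(r,r')=D(r'\|x^*)>0,\qquad C=\frac{r'}{x^*(1-r')}<\frac1{1-r'} .
\]

\begin{theorem}\label{thm:main}
Let $k<k'<n$ divide $m$, and suppose that $h(r)<h(r')$. Then for every $X\ge0$ and every $t$,
\[
\Pr\{Y_{k':n}>t\}\le\Pr\{Y_{k:n}>t\}+Ce^{-n\cE}\Pr\{S_{s'}>t\}.
\]
Furthermore, rate $r'$ outperforms rate $r$ whenever
\begin{equation}\label{eq:cond}
\kappa-1<\frac{a-1}{C}\,e^{n\cE}.
\end{equation}
\end{theorem}
\begin{proof}
We check the hypotheses of Lemma~\ref{lem:cross} for $x_0=x^*$ and $\gamma=Ce^{-n\cE}$.

The function $h(u)-h(1-u)$ is concave on $[0,1/2]$ and vanishes at both ends, so $h(1-r)\le h(r)<h(r')$. Since $h$ decreases on $[1-r,1]$, it follows that $r'<1-r$, that is, $k<k'<n-k$. By \eqref{eq:point}, \eqref{eq:ck}, and the equality in \eqref{eq:xstar},
\[
\pi_{k'}(x^*)=c_{k'}e^{-n\cE}\le c_ke^{-n\cE}=\pi_k\bigl((x^*)^a\bigr).
\]
For $x^*\le x<1$, the Chernoff bound \eqref{eq:chernoff} gives
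\[
\Phi(x)\le\Psi_{k'}(x)\le\frac{r'(1-x)}{x(1-r')}\,e^{-nD(r'\|x)}\le Ce^{-n\cE}(1-x),
\]
because $D(r'\|x)$ increases for $x\ge r'$. Finally, $\Phi(1)=0$.
\end{proof}

\begin{theorem}\label{thm:converse}
Fix positive integers $b<s'<s$. Let $m=bn$, $r=b/s$, and $r'=b/s'$, and let $n$ be a multiple of both $s$ and $s'$.
\begin{enumerate}
\item If $h(r)<h(r')$ and $\eta>0$, then for every large $n$ there is a Bi-Modal service time with $\kappa\le e^{n(\cE+\eta)}$ for which rate $r$ outperforms rate $r'$.
\item If $h(r)>h(r')$, then there is a single Bi-Modal service time for which rate $r$ outperforms rate $r'$ for every large $n$.
\end{enumerate}
\end{theorem}
\begin{proof}
1) Take $x\in(x^*,1)$ with $D(r'\|x)<\cE+\eta$. Then $x>r'$ and $x^a>r$ by \eqref{eq:xlow}. Since \eqref{eq:xstar} fails at $x$, we can choose $\beta$ with
\[
D(r'\|x)<\beta<\min\{D(r\|x^a),\,\cE+\eta\}.
\]
Let $p=x^{1/s'}$ and $B=e^{n\beta}$. By \eqref{eq:bimodal} and \eqref{eq:ld}, $\E[Y_{k:n}]\le s+o(1)$ while $\E[Y_{k':n}]\to\infty$.

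2) Here $r^{1/s}=e^{-h(r)/b}<e^{-h(r')/b}=(r')^{1/s'}$. Choose $p$ strictly between these numbers, and let $B>s$. By the law of large numbers, $\Psi_k(p^s)\to0$ and $\Psi_{k'}(p^{s'})\to1$. Now apply \eqref{eq:bimodal}.
\end{proof}

\subsection{Rates Below $1/e$}
To apply Theorem~\ref{thm:main}, we need lower bounds on the exponent that do not depend on the lower rate.

\begin{lemma}\label{lem:exp}
Let $0<r<r'<1$ and $h(r)<h(r')$.
\begin{enumerate}
\item If $0<r_0<r$, then $x^*(r_0,r')\ge x^*(r,r')$, and hence $\cE(r_0,r')\ge\cE(r,r')$.
\item If $r'=1/e-\delta$ with $\delta>0$, then $\cE(r,r')\ge8\delta^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $v\in(0,1/e)$, let $I_v$ be the interval $\{\rho:h(\rho)>v\}$. Equivalently, $\rho\in I_v$ means $e^{-v/\rho}>\rho$. For $\rho\in I_v$ put
\begin{equation}\label{eq:f}
x=e^{-v/\rho},\qquad y=\frac{\rho(1-x)}{1-\rho},\qquad f_v(\rho)=D(\rho\|x).
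\end{equation}
Then $y<\rho<x$. Using $dx/d\rho=h(x)/\rho$, we find
\[
f_v'(\rho)=\ln y+\frac{h(x)}y=\frac{h(x)-h(y)}{y}.
\]
Both $x$ and $y$ increase with $\rho$, the latter because $\rho(1-x)=\int_0^ve^{-u/\rho}du$. As $h$ is concave, the slope $(h(x)-h(y))/(x-y)$ decreases with $\rho$. Hence $f_v'$ can change sign only from positive to negative.

We also use the following observation. If $r'\in I_v$, $\rho<r'$, and $h(\rho)<h(r')$, then
\begin{equation}\label{eq:two}
x^*(\rho,r')\ge e^{-v/r'}\quad\text{provided that}\quad \rho\notin I_v\ \text{ or }\ f_v(\rho)\le f_v(r').
\end{equation}
In the first case this follows from \eqref{eq:xlow}. In the second case $e^{-v/r'}$ satisfies \eqref{eq:xstar} for the pair $(\rho,r')$.

1) Choose $v$ with $e^{-v/r'}=x^*(r,r')$. Then $r,r'\in I_v$ by \eqref{eq:xlow}, and $f_v(r)=f_v(r')$. By Rolle's theorem $f_v'$ vanishes in $(r,r')$, so $f_v$ is nondecreasing on $I_v\cap(0,r]$. Apply \eqref{eq:two} with $\rho=r_0$.

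2) Choose $v$ with $e^{-v/r'}=1/e+\delta$, so that $r'\in I_v$. We have $h(1/e+\delta)\ge h(1/e-\delta)$, since the difference vanishes at $\delta=0$ and has derivative $-\ln(1-e^2\delta^2)\ge0$. At $\rho=r'$ this gives $h(x)\ge h(r')\ge h(y)$, so $f_v$ is nondecreasing on $I_v\cap(0,r']$. By \eqref{eq:two}, $x^*(r,r')\ge r'+2\delta$. Pinsker's inequality $D(r'\|x)\ge2(x-r')^2$ completes the proof.
\end{proof}

\begin{corollary}\label{cor:e}
For every $n$, every job size $m$, and every service time with finite $\kappa$, the expected job completion time $\E[Y_{k:n}]$ is strictly decreasing over the divisors $k$ of $m$ that satisfy
\[
\frac kn\le\frac1e-\sqrt{\frac{\ln(n\kappa)}{8n}} .
\]
The statement is false if $1/e$ is replaced by any larger constant.
\end{corollary}
\begin{proof}
Let $k<k'$ be two such divisors. Lemma~\ref{lem:exp} gives $e^{n\cE}\ge n\kappa$. Also $(a-1)/C>(1-r')/k>(e-1)/n$. Hence \eqref{eq:cond} holds. For the last claim, apply part 2 of Theorem~\ref{thm:converse} to two rational rates just above $1/e$.
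\end{proof}

For the job size $m=n$, the rates have the form $1/s$, and the relevant exponent is $\cE_0=\cE(1/4,1/3)$. At $x=0.6975$ we have $D(\frac13\|x)=0.28068\ldots$ and $D(\frac14\|x^{4/3})=0.28062\ldots$, so \eqref{eq:xstar} holds there. Thus $x^*(1/4,1/3)>2/3$ and $\cE_0>0.28$.

\begin{corollary}\label{cor:third}
Let $m=n$ be a multiple of $3$. If $\kappa\le1+\frac49e^{n\cE_0}$, then rate $1/3$ outperforms every lower rate, so the optimal rate is $1$, $1/2$, or $1/3$. Conversely, for every $\eta>0$ and every large multiple $n$ of $12$, there is a Bi-Modal service time with $\kappa\le e^{n(\cE_0+\eta)}$ for which rate $1/4$ outperforms all three.
\end{corollary}
\begin{proof}
Let $r'=1/3$ and $r=1/s$ with $s\ge4$. Then $a-1\ge1/3$, and part 1 of Lemma~\ref{lem:exp} gives $\cE\ge\cE_0$ and $C<3/4$. Hence \eqref{eq:cond} holds.

For the converse, take $p$, $\beta$, and $B$ from the proof of part 1 of Theorem~\ref{thm:converse}, with $(b,s',s)=(1,3,4)$. The expected time at rate $1/4$ is bounded. Let $v=\ln(1/p)$ in \eqref{eq:f}, so that $f_v(1/j)=D(1/j\,\|\,p^j)$ and $f_v(1/3)<\beta<f_v(1/4)$. Since $h(1/2)=h(1/4)$, we have $1/2\in I_v$. The sign pattern of $f_v'$ then gives $f_v(1/2)\le f_v(1/3)<\beta$. By \eqref{eq:bimodal} and \eqref{eq:ld}, the expected times at rates $1/3$ and $1/2$ tend to infinity. So does the expected time of splitting, which is at least $B(1-p^n)$.
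\end{proof}

\paragraph*{Numerical Examples}
For $n=12$, Corollary~\ref{cor:third} covers all distributions with $\kappa\le13$. These include every Pareto and Bi-Modal distribution plotted for additive scaling in \cite{psw}. For $n=60$ it covers $\kappa\le8\cdot10^6$. For Pareto service times with $\alpha>1$, it applies to every multiple $n$ of $3$ with $n\ge3.6\ln\frac{9}{4(\alpha-1)}$.

\section{Optimal Code Rates for a Large Number of Workers}\label{sec:large}
We now fix the distribution and drop the assumptions $\Delta>0$ and $\mu<\infty$. Let $m=bn$ with a fixed integer $b\ge1$. To cover every $n$, in this section we allow any task size $s\in\{b,\dots,bn\}$. We pad the job to $k=\lceil bn/s\rceil$ tasks of $s$ CUs, and write $T_n(s)$ for the expected job completion time. When $s$ divides $bn$, this is the model of Sec.~\ref{sec:model}.

\subsection{General Service Times}
Let $p_s=(b/s)^{1/s}=e^{-h(b/s)/b}$. Consecutive values differ, because $p_s=p_{s+1}$ would mean $b(s+1)^s=s^{s+1}$, whereas $s$ and $s+1$ are coprime. Therefore $p_s$ strictly decreases up to some integer
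\[
s^*=s^*(b)\in\{\lfloor eb\rfloor,\lceil eb\rceil\}
\]
and strictly increases afterwards. In particular, $s^*(1)=3$. Define $L_b=b\operatorname{ess\,sup}X\le\infty$, and for $s>b$ define
\[
L_s=\frac{q_s^-+q_s^+}{2},\qquad q_s^-=\inf\{t:F_s(t)\ge b/s\},\qquad q_s^+=\inf\{t:F_s(t)>b/s\}.
\]

\begin{theorem}\label{thm:large}
Suppose that $X>0$ almost surely and $\E[X^\delta]<\infty$ for some $\delta>0$.
\begin{enumerate}
\item For each fixed $s\ge b$, $T_n(s)\to L_s$ as $n\to\infty$.
\item For all large $n$, task size $s^*$ outperforms every task size $s$ with $s^*<s\le bn$. Hence every optimal task size lies in $\{b,\dots,s^*\}$, and $\min_sT_n(s)\to\min_{b\le s\le s^*}L_s$.
\end{enumerate}
Conversely, for each $s\in\{b,\dots,s^*\}$ there is a Bi-Modal service time for which $s$ is the unique optimal task size for all large $n$.
\end{theorem}
Part 1 is the classical convergence of central order statistics \cite{david}, which is used for shifted exponential times in \cite{saha}. Part 2 also has to handle task sizes that grow with $n$.
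\begin{proof}
1) The case $s=b$ follows by monotone convergence. Let $s>b$ and $r=b/s$, so that $rn\le k<rn+1$. By the law of large numbers and the central limit theorem, $\Psi_k(F_s(t))$ tends to $1$ for $t<q_s^-$, to $1/2$ for $q_s^-<t<q_s^+$, and to $0$ for $t>q_s^+$. A union bound gives $\Psi_k(x)\le2^n(1-x)^{n-k+1}\le[2(1-x)^{1-r}]^n$. Markov's inequality gives $1-F_s(t)\le Kt^{-\delta}$ for a constant $K$. Fix $n_0>1/(\delta(1-r))$. For $n\ge n_0$, the tail \eqref{eq:tail} is then at most the integrable function $\min\{1,2(Kt^{-\delta})^{1-r}\}^{n_0}$. The claim follows by dominated convergence.

2) Let $q=q^+_{s^*}\ge L_{s^*}$. Then $F_{s^*}(q-)\le b/s^*$, and the second assertion of Lemma~\ref{lem:emp} gives
\[
F_{s^*+1}(q)^{1/(s^*+1)}\le p_{s^*}<p_{s^*+1}.
\]
By right continuity, there are $t_0>q$ and $\theta\in(0,1)$ with $F_{s^*+1}(t_0)^{1/(s^*+1)}\le\theta p_{s^*+1}$. The first assertion of Lemma~\ref{lem:emp} now shows that
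\[
F_s(t_0)\le(\theta p_{s^*+1})^s\le(\theta p_s)^s=\theta^s\,b/s\qquad\text{for all } s>s^*.
\]
Let $N$ be the number of workers that finish by time $t_0$. We apply Markov's inequality to $\theta^{-sN}$, and use $sk\ge bn$ and $1-\theta^s\le s(1-\theta)$:
\[
\Pr\{N\ge k\}\le\theta^{sk}\exp\bigl(nF_s(t_0)(\theta^{-s}-1)\bigr)\le\theta^{bn}\exp\Bigl(bn\,\frac{1-\theta^s}{s}\Bigr)\le(\theta e^{1-\theta})^{bn}.
\]
The last bound does not depend on $s$ and tends to $0$. Therefore $\liminf_n\min_{s>s^*}T_n(s)\ge t_0>L_{s^*}=\lim_nT_n(s^*)$.

For the converse, it suffices to make $L_s$ the unique minimum of $L_b,\dots,L_{s^*}$. Every Bi-Modal service time has $L_j\ge j$. For $s=b$, take $B<1+1/b$, so that $L_b=bB<b+1$. For $b<s\le s^*$, take $p\in(p_s,p_{s-1})$ and $B>s$. Then $p^s>b/s$, so $L_s=s$. For $b\le j<s$ we have $p^j<b/j$, so $L_j\ge B>s$.
\end{proof}

\paragraph*{Remark}
Neither hypothesis can be dropped. If some strategy has finite expected time, then so does the minimum of $n$ copies of $X$. Hence $t\Pr\{X>t\}^n$ is bounded, and $\E[X^\delta]<\infty$ for $\delta<1/n$. As for positivity, let $b=1$ and $X\in\{0,1\}$, where $\Pr\{X=0\}$ is the number $p$ from the proof of Corollary~\ref{cor:third}. Then $\Psi_k(p^s)\le T_n(s)\le s\Psi_k(p^s)$. By the exponents compared in that proof, task size $4$ outperforms sizes $1$, $2$, and $3$ for all large multiples $n$ of $12$.

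\subsection{Shifted Exponential, Pareto, and Bi-Modal Service Times}
For $m=n$, Theorem~\ref{thm:large} leaves only $L_1$, $L_2$, and $L_3$ to compare.

\begin{corollary}\label{cor:examples}
Let $m=n$, and fix the service time distribution. The following hold for all large $n$.
\begin{enumerate}
\item For shifted exponential service times with $\Delta\ge0$, and for Pareto service times with $\alpha\ge1$, the unique optimal task size is $2$ (rate $1/2$).
\item For Bi-Modal service times, the unique optimal task size is $2$ if $\epsilon<1-2^{-1/2}$ and $B>2$. It is $3$ if $1-2^{-1/2}<\epsilon<1-3^{-1/3}$ and $B>3$. It is $1$ if $\epsilon>1-3^{-1/3}$.
\end{enumerate}
\end{corollary}
\begin{proof}
1) In both cases $L_1=\infty$. Let $G_j$ be a sum of $j$ independent exponentials of mean $1$. Then $\Pr\{G_2\le2\}=1-3e^{-2}>1/2$ and $\Pr\{G_3\le2\}=1-5e^{-2}<1/3$. For the shifted exponential, this gives $L_2<2\Delta+2W<L_3$.

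For Pareto, we may take $\lambda=1$ and write $X_i=V_i^{1/\alpha}$, where $\Pr\{V_i>w\}=1/w$ for $w\ge1$. Integration gives $\Pr\{V_1+V_2>w\}=2/w+2\ln(w-1)/w^2$ for $w\ge2$, which is less than $1/2$ at $w=5.5$. By concavity, $S_2\le2((V_1+V_2)/2)^{1/\alpha}$, so $L_2\le2\cdot2.75^{1/\alpha}$. On the other hand, $S_3\ge3(V_1V_2V_3)^{1/(3\alpha)}$, and $\ln(V_1V_2V_3)$ is distributed as $G_3$. Thus $L_3\ge3e^{2/(3\alpha)}$. Since $1<2.75\,e^{-2/3}<3/2$ and $\alpha\ge1$, we get $L_2<L_3$.

2) Here $L_1=B$. For $s\in\{2,3\}$, we have $L_s=s$ if $(1-\epsilon)^s>1/s$, and $L_s>B$ if $(1-\epsilon)^s<1/s$.
\end{proof}

\section{Replication}\label{sec:rep}
We return to the model without padding, with $m=n$.

\subsection{Splitting vs.\ Replication}
An elementary argument gives the exact hypothesis for \cite[Thm.~7, Cor.~1]{psw}, together with a version for finite $n$.

\begin{theorem}\label{thm:split}
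Let $X\ge0$ with $\Pr\{X>0\}>0$. Splitting outperforms replication for all large $n$ if and only if $\mu<\infty$. For a given $n\ge2$, it does so whenever $\kappa\le2-1/n$, and this bound cannot be increased.
\end{theorem}
\begin{proof}
If $\mu=\infty$, then $\E[Y_{n:n}]=\infty$. If $\mu<\infty$, then $\E[Y_{n:n}]\le K+n\E[(X-K)^+]$ for every $K$, so $\E[Y_{n:n}]=o(n)$. Choose $d>0$ with $q=\Pr\{X\ge d\}>0$. Hoeffding's inequality gives $\Pr\{S_n<ndq/2\}\le e^{-nq^2/2}$. Hence $\E[Y_{1:n}]\ge\frac12ndq\,(1-ne^{-nq^2/2})$, which grows linearly.

If $\kappa\le2-1/n$, the choice $K=\Delta$ gives $\E[Y_{n:n}]\le\Delta+n(\mu-\Delta)\le n\Delta\le\E[Y_{1:n}]$. The second inequality is strict if $X$ is constant, and the third is strict otherwise. For $\kappa>2-1/n$, take Bi-Modal service times with $\epsilon(B-1)=\kappa-1$ and let $\epsilon\to0$. Then $\E[Y_{n:n}]\to1+n(\kappa-1)>n$, whereas $\E[Y_{1:n}]\le n+nB(n\epsilon)^n\to n$ by \eqref{eq:bimodal}.
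\end{proof}
For Pareto service times, the condition $\alpha>4$ of \cite{psw} therefore relaxes to $\alpha>1$. For $\alpha\ge3$, the conclusion holds for every $n\ge2$.

\subsection{Coding vs.\ Replication}
Conjectures 2 and 3 of \cite{psw} state that some $k\ge2$ always outperforms $k=1$, for Bi-Modal and for general service times respectively. Let $\kappa_n$ be the infimum of $\kappa$ over all service times for which replication minimizes $\E[Y_{k:n}]$.

\begin{theorem}\label{thm:rep}
For every $n\ge2$, there is a Bi-Modal service time for which replication outperforms every divisor $k\ge2$ of $n$. Thus both conjectures are false. For even $n\ge6$,
\begin{equation}\label{eq:kn}
\kappa_n\ge1+\frac{n-1}{n}\Bigl(\frac{(n-1)\,2^n\theta_n}{n(n-2)}\Bigr)^{n-2},\qquad\text{where}\quad\theta_n=(1-n2^{-n})^n .
\end{equation}
As $n\to\infty$ through even values, $\kappa_n\sim e\,(2^n/n)^{n-2}$.
\end{theorem}
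\begin{proof}
\emph{Counterexamples.} Take a Bi-Modal service time with $\epsilon=u/n$ and $0<u<1/n$. Then $Y_{k:n}=n/k+(B-1)N_k$, where $N_k$ is the $k$-th smallest of $n$ independent $\Bin(n/k,\epsilon)$ variables. Since $\Pr\{\Bin(n,\epsilon)\ge j\}\le u^j$,
\begin{equation}\label{eq:N1}
\E[N_1]\le\sum_{j\ge1}u^{jn}=\frac{u^n}{1-u^n}.
\end{equation}
We have $N_k=1$ if $n-k+1$ workers have exactly one slow CU and the others have none. At most $n^2$ CUs are assigned in total, and $(1-\epsilon)^{n^2}\ge1-nu$. Therefore
\begin{equation}\label{eq:Nk}
\E[N_k]\ge(1-nu)A_k,\qquad\text{where}\quad A_k=\binom n{k-1}\Bigl(\frac uk\Bigr)^{n-k+1}.
\end{equation}
For fixed $n$ and small $u$, these bounds give $\E[N_k]>\E[N_1]$ for all $k\ge2$. Replication then outperforms every other strategy once $B$ is large enough.

\emph{Lower bound.} We apply Lemma~\ref{lem:cross} with $k=1$ and $k'=2$. With $g=1-x$,
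\[
\frac{\pi_2(x)}{\pi_1(x^2)}=\frac{n-1}{2g(2-g)^{n-1}},\qquad \Phi(x)\le ng^{n-1}-g^n(2-g)^n .
\]
Let $g_0=n2^{1-n}$. For $n\ge6$ we have $g_0(2-g_0)^{n-1}=n(1-n2^{-n})^{n-1}\ge n(1-n(n-1)2^{-n})\ge n/2$. So $x_0=1-g_0$ satisfies the first hypothesis of the lemma. For $0<g\le g_0$ we have $(2-g)^n\ge2^n\theta_n$, and maximizing over $g$ gives
\[
\frac{\Phi(x)}{1-x}\le g^{n-2}(n-2^n\theta_ng)\le\frac n{n-1}\Bigl(\frac{n(n-2)}{(n-1)\,2^n\theta_n}\Bigr)^{n-2}=:\gamma .
\]
Hence the $[n,2]$ code outperforms replication whenever $\kappa<1+1/\gamma$. This proves \eqref{eq:kn}. Since $\theta_n^{n-2}\to1$, the right side of \eqref{eq:kn} is asymptotic to $e(2^n/n)^{n-2}$.

\emph{Upper bound.} In the construction above, let $n$ be large and even, and put $u=(n-1)2^{1-n}$ and $w=(u/2)^{n-1}$. Then $u^n=(n-1)w$ and $A_2=nw$. For $2\le k<n$,
\[
\frac{A_{k+1}}{A_k}=\frac{n-k+1}{u}\Bigl(\frac k{k+1}\Bigr)^{n-k}\ge\frac{(2/3)^n}{u}\ge2 .
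\]
Since $n^2u\to0$, \eqref{eq:N1} and \eqref{eq:Nk} give $\E[N_2]-\E[N_1]\ge(1-o(1))w$, and $\E[N_k]-\E[N_1]\ge2w$ for all $k\ge3$. Fix $\eta>0$ and set $B-1=(1+\eta)n/(2w)$. For large $n$ and all $k\ge2$,
\[
\E[Y_{k:n}]-\E[Y_{1:n}]=(B-1)\bigl(\E[N_k]-\E[N_1]\bigr)-(n-n/k)>0 .
\]
This service time has $\kappa-1=\epsilon(B-1)=(1+\eta)\bigl(2^n/(n-1)\bigr)^{n-2}$, which is asymptotic to $(1+\eta)\,e\,(2^n/n)^{n-2}$. As $\eta$ is arbitrary, the theorem follows.
\end{proof}

\paragraph*{Numerical Examples}
The bound \eqref{eq:kn} gives $\kappa_{12}>3\cdot10^{25}$. The experiments that supported the conjectures in \cite{psw} used $n=12$ and $B\le10^4$, so they could not have met a counterexample. For prime $n$, the only competitor of replication is splitting, and Theorem~\ref{thm:split} gives $\kappa_n=2-1/n$.

\section{Conclusions and Future Directions}\label{sec:concl}
Under additive scaling, the function $r\ln(1/r)$ decides which code rates are worth considering. Of two fixed rates below $1/e$, the lower one can be better only if the ratio of the mean service time to its minimum is exponentially large in $n$ (or infinite). For a fixed positive service time with some finite moment and a job of $bn$ CUs, a large system needs to consider only the task sizes from $b$ to $s^*(b)\le\lceil eb\rceil$. Three questions remain open.

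\subsubsection{Finite systems without a minimum service time}
Theorem~\ref{thm:large} covers positive service times with $\Delta=0$ or $\mu=\infty$, but it does not say how large $n$ must be.

\subsubsection{Odd numbers of workers}
We determined $\kappa_n$ for prime $n$ and, asymptotically, for even $n$. Odd composite $n$ is not covered.

\subsubsection{Dependent service times}
Lemma~\ref{lem:emp} uses the independence of the CUs within a task. Under server-dependent scaling, replication is optimal for shifted exponential service times \cite[Thm.~1]{psw}, so no positive threshold exists there. It would be useful to know how the threshold moves as the dependence grows.

\appendices
\section{Mathematical Background}
We record standard facts about the binomial distribution; see, e.g., \cite{david,cover}.

\subsection{Point Probabilities}
Term-by-term differentiation gives
\begin{equation}\label{eq:deriv}
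\Psi_k'(x)=-\frac kx\,\pi_k(x).
\end{equation}
Let $c_k=\pi_k(k/n)$. This is the largest point probability of $\Bin(n,k/n)$, so $c_k\ge1/(n+1)$. By the definition of $D$,
\begin{equation}\label{eq:point}
\pi_k(x)=c_k\,e^{-nD(k/n\,\|\,x)}.
\end{equation}
We have $c_k=c_{n-k}$. With $j=n-k-1$, we also have $c_{k+1}/c_k=(1+1/k)^k/(1+1/j)^j$, which is at most $1$ for $1\le k\le j$. Hence
\begin{equation}\label{eq:ck}
c_{k'}\le c_k\qquad\text{for } 1\le k\le k'\le n-k .
\end{equation}

\subsection{Tail Probabilities}
Let $r=k/n\le x<1$ and $z=\frac{r(1-x)}{x(1-r)}\le1$. Markov's inequality applied to $z^{\Bin(n,x)}$ gives
\begin{equation}\label{eq:chernoff}
\Psi_k(x)\le z^{1-k}(1-x+xz)^n=\frac{r(1-x)}{x(1-r)}\,e^{-nD(r\|x)}.
\end{equation}
Also $\Psi_k(x)\ge\pi_{k-1}(x)$. For fixed $0<r<x<1$ and $k=rn$, \eqref{eq:point} and \eqref{eq:chernoff} therefore give
\begin{equation}\label{eq:ld}
\Psi_k(x)=e^{-nD(r\|x)+o(n)}\qquad\text{as } n\to\infty .
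\end{equation}

\end{document}
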